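# Q-learning and policy iteration for stochastic shortest path problems on compact spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu and Bertsekas (Ann. Oper. Res. 208:95–132, 2013) proved that a policy iteration-like Q-learning algorithm converges, under total asynchrony, in stochastic shortest path problems with finitely many states and controls. We remove the finiteness assumption. The state and control spaces may be any compact metric spaces, the model need only be continuous, costs may have both signs, and improper policies are allowed. Each sample updates the Q-factors in a shrinking neighborhood of the sampled point. We prove that the iterates converge uniformly to the optimal costs and Q-factors with probability 1, without projection and without any mixing assumption on the sample points. Our model assumption is necessary as well as sufficient. The stepsizes are tied to the spatial resolution by a series condition, which is automatic in finite problems and which we show to be sharp. We also extend the error bound of Yu and Bertsekas for approximate algorithms to models with improper policies, a case they left open.

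**Keywords** Markov decision processes · Q-learning · Policy iteration · Stochastic shortest paths · Continuous spaces · Stochastic approximation

## 1 Introduction

In a stochastic shortest path (SSP) problem, a controlled Markov chain is to be steered to a destination at the least expected total cost, without discounting. We study such problems on compact spaces. The state space is $S_o=S\cup\{0\}$, where $S$ is a compact metric space and the destination $0$ is isolated, absorbing and cost-free. The controls available at $i\in S$ form a nonempty closed subset $U(i)$ of a compact metric space, and $U(i)$ is continuous in $i$ for the Hausdorff metric. Thus $R=\{(i,u)\mid i\in S,\ u\in U(i)\}$ is compact; we denote its metric by $d$. At $z=(i,u)\in R$, the expected one-stage cost is $g(z)$ and the next state has law $p(\cdot\mid z)$. Throughout, $g$ is continuous and $p$ is weakly continuous. Every finite model is of this form.

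A policy $\pi$ is Borel measurable, and may be randomized and history-dependent. It is *proper* if it reaches $0$ with probability 1 (w.p.1) from every state, and *improper* otherwise. Its total cost and the optimal cost are

$$J_\pi(i)=\liminf_{k\to\infty}\mathrm E_\pi\Big[\sum_{t<k}g(i_t,u_t)\,\Big|\,i_0=i\Big],\qquad J^*(i)=\inf_\pi J_\pi(i).$$

For finite $S$, the standard theory is that of Bertsekas and Tsitsiklis (1991). They assume that some deterministic stationary policy is proper, and that each improper one has infinite cost from some state. Pliska (1978) and James and Collins (2006) treat general state spaces under uniform transience conditions. We use the following qualitative assumption. For finite models it is equivalent to that of Bertsekas and Tsitsiklis (Sect. 2.1).

**Assumption 1.1**

(i) From each state, some policy reaches $0$ with positive probability.

(ii) If a policy $\pi$ started at $i$ reaches $0$ with probability zero, then $J_\pi(i)=+\infty$.

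The convergence of Q-learning (Watkins 1989) in finite SSP problems is due to Tsitsiklis (1994), with the boundedness of the iterates supplied by Yu and Bertsekas (2013b). Bertsekas and Yu (2012) introduced, for discounted problems, a variant that resembles policy iteration (PI) and seldom minimizes over the controls. The main theorem of Yu and Bertsekas (2013a, Theorem 3.1) states that this variant converges w.p.1 in finite SSP problems, with history-dependent Robbins–Monro stepsizes, arbitrary evaluation policies and unbounded delays. Later extensions of the SSP theory, to games (Yu 2014) and to subproblems of multichain models (Yu and Heidt 2026), also concern finite spaces.

On continuous spaces, Q-learning has been analyzed with interpolation (Szepesvári and Smart 2004), nearest neighbors (Shah and Xie 2018), adaptive partitions (Sinclair et al. 2019) and quantization (Kara et al. 2023). These analyses rest on discounting or on a finite horizon. To our knowledge, no convergence theorem is available for continuous SSP problems with improper policies. In such problems the Bellman mapping need not be a contraction, so even boundedness is in question. Sharing samples between nearby points changes which states can be reached from which. In addition, minimization over a continuum can select exceptional controls at which the noise never averages out.

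In this paper we extend the theorem of Yu and Bertsekas (2013a) to all compact models that satisfy Assumption 1.1 (Theorem 3.1). The result covers classical Q-learning too. One consequence is an adaptive grid algorithm that converges along every dense nonanticipating sequence of sample points (Corollary 3.1). We then show that neither Assumption 1.1 nor our condition on the speed of refinement can be weakened (Theorem 3.2). In particular, Robbins–Monro stepsizes and a vanishing mesh alone can produce a wrong limit.

Section 2 introduces the algorithm and analyzes it along a single sample path. Section 3 contains the stochastic convergence theorem and its converses. Section 4 gives error bounds for approximate versions. The optimality theory of the model is developed in Appendix A.

## 2 Deterministic form of the algorithm

We first record the properties of the model that replace contraction. We then describe the algorithm and bound its asymptotic error for an arbitrary sequence of data.

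### 2.1 Background and notation

We write $\|\cdot\|$ for the sup-norm and $C(S)$ for the continuous functions on $S$. Every function on $S$ is given the value $0$ at state $0$. Define

$$(PV)(z)=\int_S V(j)\,p(dj\mid z),\qquad GV=g+PV,\qquad (MQ)(i)=\min_{u\in U(i)}Q(i,u),$$

and let $T=MG$. By Berge's maximum theorem, $T$ maps $C(S)$ into itself. It is monotone and concave, and for constants $c\ge0$,

$$T(V+c)\le TV+c,\qquad T(V-c)\ge TV-c.\tag{2.1}$$

**Proposition 2.1** *The following are equivalent.*

(a) *Assumption 1.1 holds.*

(b) *There are $V^-,V^+\in C(S)$ and $\lambda>0$ with $TV^-\ge V^-+\lambda$ and $TV^+\le V^+-\lambda$.*

(c) *There is $K<\infty$ such that $\limsup_m\|T^mc\|\le K$ for every constant function $c$.*

*Under these conditions, $J^*\in C(S)$, $J^*=TJ^*$, and $\|T^mV-J^*\|\to0$ for all $V\in C(S)$. Some deterministic stationary policy is proper and optimal. Moreover, $J_\pi(i)=+\infty$ whenever the expected time to reach $0$ from $i$ under $\pi$ is infinite.*

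The proof is in Appendix A. For finite models, the last two assertions imply the assumption of Bertsekas and Tsitsiklis (1991). Conversely, they prove that their assumption makes value iteration converge to $J^*$ from every initial vector, which gives (c).

Under Assumption 1.1, we fix $V^-$ and $\lambda$ as in (b), and put

$$Q^*=GJ^*,\qquad W=J^*-V^-,\qquad H=\|W\|/\lambda.\tag{2.2}$$

The algorithm does not use these quantities.

### 2.2 The asynchronous algorithm

The algorithm starts from bounded functions $J_0$ on $S$ and $Q_0$ on $R$. Fix a batch size $B\ge1$. At iteration $k$, for each $b=1,\dots,B$, we are given a pair $z_{k,b}\in R$, a cost $c_{k,b}$, a successor $s_{k,b}\in S_o$, and a bounded weight function $w_{k,b}:R\to[0,\infty)$. The stepsize at $z$ is $\gamma_k(z)=\sum_b w_{k,b}(z)$. The policy evaluation step is

$$Q_{k+1}(z)=\big(1-\gamma_k(z)\big)Q_k(z)+\sum_b w_{k,b}(z)\,(c_{k,b}+y_{k,b}).\tag{2.3}$$

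With $s=s_{k,b}$, the continuation value $y_{k,b}$ is $0$ if $s=0$, and otherwise

$$y_{k,b}=\min\{J_\tau(s),\,Q_{\tau'}(s,v)\}.\tag{2.4}$$

The control $v\in U(s)$ and the delayed times $\tau,\tau'\le k$ are arbitrary, and may depend on $(k,b)$.

For the policy improvement step, let $D_k(i)\subset R$ be a finite nonempty set approximating $\{i\}\times U(i)$. A *delayed minimum at $i$* is any number of the form $\min_{z\in D_k(i)}Q_{\tau(z)}(z)$ with $\tau(z)\le k$. Given delayed minima $m_k(i)$ and a bounded stepsize function $\beta_k\ge0$, set

$$J_{k+1}(i)=\big(1-\beta_k(i)\big)J_k(i)+\beta_k(i)\,m_k(i).\tag{2.5}$$

We also allow $y_{k,b}$ to be a delayed minimum at $s$ in place of (2.4). This gives classical Q-learning.

When $R$ is finite, index the batch by $R$, let $z_{k,b}=b$, let $w_{k,b}$ vanish off $\{b\}$, and take $D_k(i)=\{i\}\times U(i)$. Then (2.3)–(2.5) is exactly the iteration (3.3)–(3.4) of Yu and Bertsekas (2013a).

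**Assumption 2.1** For all large $k$, $\gamma_k\le1$ and $\beta_k\le1$. The smallest delayed time used at iteration $k$ tends to infinity with $k$. As $n\to\infty$,

$$\inf_{z\in R}\sum_{k\le n}\gamma_k(z)\to\infty,\qquad \inf_{i\in S}\sum_{k\le n}\beta_k(i)\to\infty.\tag{2.6}$$

For continuous stepsize functions, and in particular on finite spaces, (2.6) follows by compactness from divergence at each point.

As in Szepesvári and Littman (1999), we compare the iterates with averages in which the continuation value is frozen. For $V\in C(S)$, let $A^V_0=0$ and

$$A^V_{k+1}=(1-\gamma_k)A^V_k+\sum_b w_{k,b}\big(c_{k,b}+V(s_{k,b})\big).\tag{2.7}$$

The errors of averaging and of minimization are

$$e_1(V)=\limsup_k\|A^V_k-GV\|,\qquad e_2(V)=\limsup_k\,\sup_i\Big|\min_{D_k(i)}GV-(TV)(i)\Big|.$$

**Theorem 2.1** *Let Assumptions 1.1 and 2.1 hold. Suppose that $e_1(V)+e_2(V)\le\eta<\lambda$ for every $V=J^*+tW$ with $|t|\le1$. Then $\{(J_k,Q_k)\}$ is uniformly bounded, and*

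$$\limsup_k\|J_k-J^*\|\le H\eta,\qquad \limsup_k\|Q_k-Q^*\|\le(H+1)\eta.$$

### 2.3 Basic properties of mappings and convergence analysis

The proof uses a family of strict supersolutions and subsolutions that closes in on $J^*$, together with an elementary fact about averaging.

**Lemma 2.1** *We have $W\ge\lambda$, and for $t\in[0,1]$,*

$$T(J^*+tW)\le J^*+tW-t\lambda,\qquad T(J^*-tW)\ge J^*-tW+t\lambda.$$

*Proof* The sequence $T^mV^-$ increases to $J^*$, so $J^*\ge TV^-\ge V^-+\lambda$. Since $J^*-tW=(1-t)J^*+tV^-$, concavity gives the second inequality. Concavity also gives $2J^*\ge T(J^*+tW)+T(J^*-tW)$, and the first inequality follows. □

**Lemma 2.2** *Let $\gamma_k$ be as in Assumption 2.1. Suppose each $x_k$ is a bounded function and, for large $k$, $x_{k+1}\le(1-\gamma_k)x_k+\gamma_k\epsilon_k$, where the scalars $\epsilon_k$ satisfy $\limsup_k\epsilon_k\le0$. Then $\limsup_k\sup_z x_k(z)\le0$. The same holds with $\beta_k$ in place of $\gamma_k$.*

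*Proof* Given $\epsilon>0$, for $m$ large and all $n\ge m$,

$$x_{n+1}-\epsilon\le\|x_m-\epsilon\|\exp\Big(-\sum_{k=m}^n\gamma_k\Big).$$

The right side tends to zero uniformly, by (2.6). □

*Proof of Theorem 2.1* We first prove boundedness. Let $V=J^*+W$. Choose $\eta_1>e_1(V)$ and $\eta_2>e_2(V)$ with $\eta_1+\eta_2\le\lambda$. Choose $k_0$ such that, from iteration $k_0$ on, the stepsizes are at most 1 and the errors in the definitions of $e_1(V),e_2(V)$ are at most $\eta_1,\eta_2$. For a large enough constant $C\ge0$, the following holds at $k=k_0$:

$$Q_k\le A^V_k+C,\qquad\text{and}\qquad J_l\le V+C,\quad Q_l\le GV+\eta_1+C\quad\forall\,l\le k.\tag{2.8}$$

Suppose it holds at some $k\ge k_0$. By Lemma 2.1, every delayed minimum at $i$ is at most

$$(TV)(i)+\eta_2+\eta_1+C\le V(i)+C.$$

Hence $J_{k+1}\le V+C$. Also $y_{k,b}\le V(s_{k,b})+C$, including when $s_{k,b}=0$. Comparing (2.3) with (2.7) gives $Q_{k+1}\le A^V_{k+1}+C\le GV+\eta_1+C$. So (2.8) holds for all $k\ge k_0$.

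For the lower bound, take $V=J^*-W$, reverse the inequalities, and change the signs of $\eta_1,\eta_2,C$. Now the second term of the minimum (2.4) must also be bounded, and the induction hypothesis gives

$$Q_{\tau'}(s,v)\ge(GV)(s,v)-\eta_1-C\ge(TV)(s)-\eta_1-C\ge V(s)-C.$$

The rest of the induction is unchanged. Thus the iterates are uniformly bounded.

We next prove the asymptotic upper bounds. Below, $o(1)$ is uniform in the state and the control. Call $V\in C(S)$ an *upper limit* if $y_{k,b}\le V(s_{k,b})+o(1)$ for all $b$. Define

$$V_t=J^*+tW\quad(0\le t\le1),\qquad V_t=J^*+W+(t-1)\lambda\quad(t\ge1).$$

Then $\|V_t-V_{t'}\|\le|t-t'|\,\|W\|$. The set of $t\ge\eta/\lambda$ for which $V_t$ is an upper limit is therefore closed, and it is nonempty by boundedness. Let $t$ be its least element. Write $V_t=V+C$, where $V=J^*+\bar tW$, $\bar t=\min\{t,1\}$ and $C\ge0$.

Lemma 2.2, applied to $Q_k-A^V_k-C$, gives

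$$Q_k\le GV+C+e_1(V)+o(1).\tag{2.9}$$

The delayed times tend to infinity, so by Lemma 2.1 every delayed minimum at $i$ is at most

$$(TV)(i)+C+\eta+o(1)\le V_t(i)-(\bar t\lambda-\eta)+o(1).\tag{2.10}$$

By Lemma 2.2, $J_k(i)$ obeys the same bound. Consequently $V_t-(\bar t\lambda-\eta)$ is an upper limit.

If $t>\eta/\lambda$, then $\bar t\lambda-\eta>0$, so $V_{t-\epsilon}$ is an upper limit for small $\epsilon>0$. This contradicts the choice of $t$. Hence $t=\eta/\lambda$ and $C=0$, and (2.9)–(2.10) yield

$$J_k\le J^*+H\eta+o(1),\qquad Q_k\le Q^*+(H+1)\eta+o(1).$$

The lower bounds follow symmetrically, using $J^*-tW$ for $t\le1$ and $J^*-W-(t-1)\lambda$ for $t\ge1$. The second term in (2.4) is covered because the counterpart of (2.9) gives

$$Q_{\tau'}(s,v)\ge(GV)(s,v)-C-e_1(V)-o(1)\ge(TV)(s)-C-\eta-o(1),$$

which is the bound obtained for the delayed minima. □

## 3 The asynchronous stochastic Q-learning algorithm

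We now let the data come from simulation. By Theorem 2.1, the remaining task is to control the averages (2.7) uniformly over $R$, when the sample points and weights are chosen adaptively.

### 3.1 Algorithmic conditions and convergence theorem

Let $\{\mathcal F_k\}$ be a filtration. We require that $z_{k,b}$ and each $w_{k,b}(z)$ be $\mathcal F_k$-measurable, and that $(c_{k,b},s_{k,b})$ be $\mathcal F_{k+1}$-measurable. For some constants $\kappa>0$ and $K<\infty$,

$$\mathbf P(s_{k,b}\in\cdot\mid\mathcal F_k)=p(\cdot\mid z_{k,b}),\qquad \mathrm E[c_{k,b}\mid\mathcal F_k]=g(z_{k,b}),\qquad \mathrm E[e^{\kappa|c_{k,b}|}\mid\mathcal F_k]\le K.\tag{3.1}$$

The delays, the controls $v$, the stepsizes $\beta_k$ and the sets $D_k(i)$ may depend on the whole sample path.

The stepsizes must satisfy, for some finite $q\ge2$,

$$\sup_{z\in R}\sum_k\gamma_k(z)^q<\infty.\tag{3.2}$$

The usual condition has $q=2$. Larger exponents are familiar for light-tailed noise in finite dimensions (Benaïm 1999; Nguyen et al. 2026).

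Let $h_k$ be the supremum of the distances $d(z,z_{k,b})$ with $w_{k,b}(z)>0$ and of the Hausdorff distances between $D_k(i)$ and $\{i\}\times U(i)$. The updates must become local:

$$h_k\to0.\tag{3.3}$$

The last condition limits the stepsize of an update that distinguishes fine detail. Fix finite partitions $\mathcal P_0=\{R\},\mathcal P_1,\dots$ of $R$, each refining the previous one. Suppose there are $\mathcal F_k$-measurable integers $\ell_k\ge0$ and numbers $\omega_k\ge0$ such that

$$\text{each }w_{k,b}\text{ varies by at most }\omega_k\text{ on each cell of }\mathcal P_{\ell_k},\qquad \sum_k\omega_k<\infty.\tag{3.4}$$

Let $\alpha_\ell=\sup\{\|\gamma_k\|\mid\ell_k\ge\ell\}$, with $\sup\emptyset=0$. This is the largest stepsize ever used at level $\ell$ or finer. We require

$$\sum_{\ell\ge1}\alpha_\ell\,\log\frac{|\mathcal P_\ell|}{|\mathcal P_{\ell-1}|}<\infty.\tag{3.5}$$

For the dyadic partitions of a cube, this reads $\sum_\ell\alpha_\ell<\infty$.

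**Assumption 3.1** (Algorithmic conditions) The measurability requirements above hold, and w.p.1, Assumption 2.1 and Eqs. (3.1)–(3.5) hold.

**Theorem 3.1** *Under Assumptions 1.1 and 3.1, for any bounded $(J_0,Q_0)$, the iteration (2.3)–(2.5) satisfies*

$$\|J_k-J^*\|\to0\quad\text{and}\quad\|Q_k-Q^*\|\to0\qquad\text{w.p.1}.$$

For the lookup table algorithm on a finite model, $h_k=0$. Conditions (3.4)–(3.5) hold with $\ell_k=1$, $\omega_k=0$, and $\mathcal P_\ell$ the partition into singletons for $\ell\ge1$. Transition costs $\hat g(i,u,j)$ are bounded, so (3.1) holds. Thus Theorem 3.1 contains Theorem 3.1 of Yu and Bertsekas (2013a), whose delay condition we read as applying to $J$ as well as to $Q$. Their extension to random costs of finite variance is covered by Remark 3.1 below.

Here is a concrete case. Let $S$ and $U(i)\equiv U$ be Euclidean unit cubes, let $B=1$, and let $J_0,Q_0$ be constant. Maintain a partition of $R$ into dyadic cubes, each with a counter, starting from $R$ itself with counter $0$.

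- At iteration $k$, increase by one the counter $n$ of the cube containing $z_{k,1}$. Let $w_{k,1}$ equal $1/n$ on that cube and $0$ elsewhere.
- When a cube of side $2^{-\ell}$ reaches the count $(\ell+1)^2$, split it into its dyadic subcubes, which inherit the count.
- At infinitely many iterations, reset $J$ to $MQ$. This is a finite computation, since $Q$ is piecewise constant.

**Corollary 3.1** *Let Assumption 1.1 and (3.1) hold, and let the delayed times tend to infinity. If the adapted sequence $\{z_{k,1}\}$ is dense in $R$ w.p.1, then this algorithm converges uniformly to $(J^*,Q^*)$ w.p.1.*

*Proof* A dense sequence visits every dyadic cube infinitely often, so every cube is eventually split. Hence the mesh tends to zero and the smallest counter tends to infinity. Each point sees the stepsizes $1,\frac12,\frac13,\dots$. This gives (2.6), (3.2) and (3.3), where $D_k(i)$ contains one point of $\{i\}\times U$ from each current cube meeting that set. Finally, $\omega_k=0$ and $\alpha_\ell\le\ell^{-2}$. □

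Kernel updates are covered too. On a cube, take $w_{k,1}(z)=k^{-\rho}(1-d(z,z_{k,1})/r_k)^+$ for $k\ge1$, where $r_k\ge\exp(-k^{\rho'})$ and $0<\rho'<\rho\le1$. With $\ell_k=\lceil\log_2(k^2\exp(k^{\rho'}))\rceil$ we have $\omega_k=O(k^{-2})$ and $\alpha_\ell=O(\ell^{-\rho/\rho'})$. So (3.2), (3.4) and (3.5) hold.

The next theorem shows that the model assumption and condition (3.5) are sharp.

**Theorem 3.2**

(i) *Suppose Assumption 1.1 fails. For every $L<\infty$ there is an implementation satisfying Assumption 3.1, with constant initial values, for which $\limsup_k\|J_k\|>L$ with probability at least $1/2$. Hence no bounded function is the uniform limit of $J_k$ in all implementations.*

(ii) *Consider one state with controls $[0,1]$, where every control terminates at once at a cost of $\pm1$ with equal probabilities, so that $J^*=0$. Let $\{\mathcal P_\ell\}$ be any strictly refining sequence of dyadic grids, and let $\{\bar\alpha_\ell\}$ be positive and nonincreasing with*

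$$\sum_\ell\bar\alpha_\ell\log\big(|\mathcal P_\ell|/|\mathcal P_{\ell-1}|\big)=\infty.$$

*There is an implementation without delays that has $\alpha_\ell\le\bar\alpha_\ell$, satisfies all of Assumption 3.1 except (3.5) with $q=2$, and has $J_k\to-1$ w.p.1.*

### 3.2 Preliminaries for convergence analysis

The main estimate is a uniform version of a standard noise condition in stochastic approximation (cf. Kulkarni and Horn 1996). Its proof takes a separate union bound at each scale, as in chaining (Dudley 1967). The scales here are those of the stepsizes.

**Proposition 3.1** *Let Assumption 3.1 hold, except possibly (3.3). Fix $b$ and write $w_k=w_{k,b}$. Let $X_k$ be $\mathcal F_{k+1}$-measurable, with $\mathrm E[X_k\mid\mathcal F_k]=0$ and $\mathrm E[e^{\kappa|X_k|}\mid\mathcal F_k]\le K'$ for a constant $K'$. Then w.p.1, for each $\epsilon>0$ there is $m_0$ such that*

$$\Big|\sum_{k=m}^n w_k(z)X_k\Big|\le\epsilon\Big(1+\sum_{k=m}^n w_k(z)\Big)\qquad\forall\,z\in R,\ n\ge m\ge m_0.\tag{3.6}$$

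*Proof* We first discretize the weights. Since the partitions are nested, there are points $x_1,x_2,\dots$ such that, for every $\ell$, the first $|\mathcal P_\ell|$ of them represent the cells of $\mathcal P_\ell$, one in each cell. Put $\tilde w_k(z)=\min\{1,w_k(x)\}$, where $x$ represents the cell of $z$ in $\mathcal P_{\ell_k}$. This is $\mathcal F_k$-measurable, and $\|w_k-\tilde w_k\|\le\omega_k$ for large $k$.

We have $\sum_k\omega_k(1+|X_k|)<\infty$ w.p.1. To see this, stop the sum before $\sum\omega_k$ exceeds a given integer and take expectations. It therefore suffices to prove (3.6) for $\tilde w_k$. Considering $\pm X_k$ and countably many $\epsilon$, we may also fix $\epsilon$ and omit the absolute value.

For $r=0,1,\dots$, define

$$I_r(z)=\{k\mid 2^{-r-1}<\tilde w_k(z)\le2^{-r}\}.$$

By (3.2) and (3.4), $K_1=\sup_z\sum_k\tilde w_k(z)^q$ is finite w.p.1, and

$$|I_r(z)|\le K_1\,2^{q(r+1)}.\tag{3.7}$$

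Let $n_r$ be the supremum of $|\mathcal P_{\ell_k}|$ over the $k$ with $\|\gamma_k\|>2^{-r-1}$, and let $n_r=1$ if there are none. For such $k$ we have $\alpha_\ell>2^{-r-1}$ for all $\ell\le\ell_k$. Writing $\Delta_\ell=\log(|\mathcal P_\ell|/|\mathcal P_{\ell-1}|)$, we obtain from (3.5)

$$\sum_r2^{-r}\log n_r\le\sum_\ell\Delta_\ell\sum_{r:\,2^{-r-1}<\alpha_\ell}2^{-r}\le4\sum_\ell\alpha_\ell\Delta_\ell<\infty.\tag{3.8}$$

In particular $n_r$ is finite. The partition in our sequence that has $n_r$ cells refines every $\mathcal P_{\ell_k}$ with $\|\gamma_k\|>2^{-r-1}$, and no other $k$ belongs to any $I_r(z)$. Hence for each $z$ and $r$ there is $j\le n_r$ such that

$$I_r(z)=I_r(x_j),\qquad \tilde w_k(z)=\tilde w_k(x_j)\quad\forall\,k\in I_r(z).\tag{3.9}$$

We now bound the sums at the points $x_j$. For $0\le t\le\kappa/2$,

$$e^{tX_k}\le1+tX_k+\tfrac12t^2X_k^2e^{t|X_k|}\le1+tX_k+4t^2\kappa^{-2}e^{\kappa|X_k|}.$$

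Thus $\mathrm E[e^{t(X_k-\epsilon)}\mid\mathcal F_k]\le1$ for all $t\in[0,\theta]$, where $\theta=\min\{\kappa/2,\ \epsilon\kappa^2/(4K')\}$.

Fix $r\ge0$ and $j,l\ge1$. Let $\sigma$ be the $l$th element of $I_r(x_j)$, or $\infty$ if there is none. The event $\{k\in I_r(x_j),\ k\ge\sigma\}$ belongs to $\mathcal F_k$, so

$$Z_n=\exp\Big(\theta\,2^r\sum_{k\in I_r(x_j),\ \sigma\le k<n}\tilde w_k(x_j)(X_k-\epsilon)\Big)$$

is a nonnegative supermartingale with $Z_0=1$. By the maximal inequality, it ever exceeds $((r+1)jl)^2$ with probability at most $((r+1)jl)^{-2}$. These bounds are summable over $(r,j,l)$. By the Borel–Cantelli lemma, w.p.1 there is $r_0$ such that no exceedance occurs with $r\ge r_0$.

Using (3.7) and (3.9), we conclude that for all $z$, all $m\le n$ and all $r\ge r_0$,

$$\sum_{k\in I_r(z)\cap[m,n]}\tilde w_k(z)(X_k-\epsilon)\le d_r:=\frac{2^{1-r}}{\theta}\log\Big((r+1)\,n_r\,\big(1+K_12^{q(r+1)}\big)\Big).$$

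By (3.8), $\sum_rd_r<\infty$. Choose $r_1\ge r_0$ with $\sum_{r\ge r_1}d_r\le\epsilon$. By (3.7) and (3.9), the union of the sets $I_r(z)$ over $r<r_1$ and $z\in R$ is finite. Take $m_0$ larger than all its elements. For $n\ge m\ge m_0$, summing over $r\ge r_1$ gives $\sum_{k=m}^n\tilde w_k(z)(X_k-\epsilon)\le\epsilon$, as required. □

*Remark 3.1* If $R$ is finite and $q=2$, the exponential moment in (3.1) can be replaced by a bounded conditional variance. Each of the finitely many series $\sum_kw_k(z)X_k$ then converges w.p.1 by the martingale convergence theorem, which gives (3.6) directly.

### 3.3 Convergence proof

Define the modulus of continuity

$$\phi(h)=\sup\big\{|(GV)(z)-(GV)(z')|\ \big|\ d(z,z')\le h,\ V=J^*\pm W\big\}.\tag{3.10}$$

Since $R$ is compact, $\phi(h)\to0$ as $h\to0$.

**Proposition 3.2** *Let Assumptions 1.1 and 3.1 hold, except possibly (3.3). Then w.p.1, for every $h$ such that $h_k\le h$ for all large $k$,*

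$$e_1(V)\le\phi(h),\qquad e_2(V)\le\phi(h)\qquad\text{for all }V=J^*+tW,\ |t|\le1.$$

*Proof* Both $GV$ and $A_k^V$ are affine in $V$. So $\phi$ is a modulus of continuity of $GV$ along the whole segment, and the bound on $e_2$ follows from the definition of $h_k$. For the same reason, it suffices to bound $e_1(V)$ for $V=J^*\pm W$.

The variables $X_{k,b}=c_{k,b}+V(s_{k,b})-(GV)(z_{k,b})$ satisfy the hypotheses of Proposition 3.1. Fix $\epsilon>0$. Choose $m_0$ such that (3.6) holds for every $b$, and such that $\gamma_k\le1$ and $h_k\le h$ for $k\ge m_0$. Fix $z$ and $n\ge m_0$, and put $\pi_k=\prod_{l=k+1}^n(1-\gamma_l(z))$. Unrolling (2.7) gives

$$(A^V_{n+1}-GV)(z)=\pi_{m_0-1}\,(A^V_{m_0}-GV)(z)+\sum_b\sum_{k=m_0}^n\pi_kw_{k,b}(z)\Big(X_{k,b}+(GV)(z_{k,b})-(GV)(z)\Big).$$

The first term tends to zero uniformly in $z$, by (2.6). Since $\sum_{k=m_0}^n\pi_k\gamma_k(z)\le1$, the differences of $GV$ contribute at most $\phi(h)$ in absolute value.

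For the noise, note that $\pi_k\in[0,1]$ is nondecreasing in $k$, so each set $\{k\in[m_0,n]\mid\pi_k>t\}$ is an interval. By (3.6),

$$\Big|\sum_k\pi_kw_{k,b}(z)X_{k,b}\Big|\le\int_0^1\Big|\sum_{k:\,\pi_k>t}w_{k,b}(z)X_{k,b}\Big|\,dt\le\epsilon\Big(1+\sum_k\pi_kw_{k,b}(z)\Big)\le2\epsilon.$$

Thus $e_1(V)\le\phi(h)+2B\epsilon$, and $\epsilon$ is arbitrary. □

*Proof of Theorem 3.1* By (3.3), Proposition 3.2 applies with every $h>0$. Hence w.p.1 the hypotheses of Theorem 2.1 hold with $\eta=0$. □

### 3.4 Necessity of the conditions

*Proof of Theorem 3.2(i)* By Proposition 2.1, there is a constant $c$ such that $V_m=T^mc$ satisfies $\limsup_m\|V_m\|>L+2$. We build an implementation that tracks $\{V_m\}$.

Let $\epsilon_m=2^{-m-2}$ for $m\ge0$. Choose nested finite partitions such that the cells of $\mathcal P_{m+1}$ have diameter at most $\epsilon_m$, and $GV_m$ varies by at most $\epsilon_m$ on each of them. Start from $J_0\equiv c$ and $Q_0\equiv c$.

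In round $m$, each cell of $\mathcal P_{m+1}$ receives $n_m$ updates, with weight $a_m\le1$ on the cell and $0$ elsewhere. These updates use independent successors sampled at a fixed point $z'$ of the cell, the cost $g(z')$, and delayed times equal to the start of the round. The round ends by resetting $J$ to $MQ$. For this, let $D_k(i)$ be an $\epsilon_m$-dense subset of $\{i\}\times U(i)$ that meets every cell met by $\{i\}\times U(i)$.

Let $(J^{(m)},Q^{(m)})$ be the iterates at the start of round $m$. Since $J^{(m)}=MQ^{(m)}$, the continuation value at a successor $s$ is $J^{(m)}(s)$ throughout the round. Unrolling (2.3) gives

$$\|J^{(m+1)}-V_{m+1}\|\le\|Q^{(m+1)}-GV_m\|\le\|J^{(m)}-V_m\|+\epsilon_m+e^{-n_ma_m}\|Q^{(m)}-GV_m\|+Y_m.$$

Here $Y_m$ is the largest absolute value of $|\mathcal P_{m+1}|$ zero-mean averages, each with variance at most $a_m\|V_m\|^2$.

By induction, $\|Q^{(m)}\|\le|c|+m\|g\|$. We may therefore fix the product $t_m=n_ma_m\ge1$ so that the exponential term is at most $\epsilon_m$. Then take $n_m$ so large that $\{a_m\}$ is nonincreasing,

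$$a_m\big(t_m+\log|\mathcal P_{m+1}|\big)\le\epsilon_m,\qquad\text{and}\qquad\mathbf P(Y_m>\epsilon_m)\le\epsilon_m.$$

Assumption 3.1 holds with $q=2$, $\omega_k=0$ and $\alpha_{m+1}=a_m$. With probability at least $1/2$, we have $\|J^{(m)}-V_m\|\le3\sum_l\epsilon_l<2$ for all $m$. The claim follows. □

The second part uses a bisection strategy familiar from the online learning of thresholds (cf. Littlestone 1988).

*Proof of Theorem 3.2(ii)* Write $|\mathcal P_\ell|=2^{L_\ell}$. For $j\ge1$, let $\ell(j)$ be the index with $L_{\ell(j)-1}<j\le L_{\ell(j)}$. The hypothesis says that $\sum_j\bar\alpha_{\ell(j)}=\infty$. Put

$$a_j=\min\{\bar\alpha_{\ell(j)},1/j\},\qquad a'_j=\frac{a_j}{1+a_1+\dots+a_j}.$$

Then $\sum_ja_j=\infty$. Otherwise monotonicity would give $ja_j\to0$, so that $a_j=\bar\alpha_{\ell(j)}$ eventually, a contradiction. It follows that $a'_j/a_j\to0$ and, by the Abel–Dini theorem, $\sum_ja'_j=\infty$.

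Start with $J_0=0$, $Q_0\equiv0$ and $C_0=[0,1]$. Each update below samples at a point of the interval being updated and uses a fresh independent cost. Round $j$ has three steps.

1. Update each dyadic interval of length $2^{-j}$ once, with stepsize $a'_j$.
2. Update the left half of $C_{j-1}$ with stepsize $a_j$. If the cost is $-1$, let $C_j$ be that half and put $\xi_j=1$. Otherwise let $C_j$ be the right half and put $\xi_j=0$.
3. Reset $J$ to the minimum of $Q$, using one point from each interval of length $2^{-j}$.

Take $\ell_k=\ell(j)$ and $\omega_k=0$ during round $j$. Then $\alpha_\ell\le\bar\alpha_\ell$, and Assumption 2.1 and (3.1)–(3.4) hold with $q=2$.

All Q-factors stay in $[-1,1]$. Let $f_j\in[0,2]$ be one plus the value of $Q$ on $C_j$ after round $j$. Then

$$f_j\le(1-a_j\xi_j)f_{j-1}+2a'_j=\big(1-\tfrac12a_j\big)f_{j-1}+2a'_j+a_j\big(\tfrac12-\xi_j\big)f_{j-1}.$$

The last terms are the increments of an $L^2$-bounded martingale. So their tail sums $r_j=\sum_{l>j}a_l(\frac12-\xi_l)f_{l-1}$ tend to zero w.p.1. Moreover,

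$$f_j+r_j\le\big(1-\tfrac12a_j\big)(f_{j-1}+r_{j-1})+\tfrac12a_j\big(r_{j-1}+4a'_j/a_j\big).$$

Lemma 2.2 gives $f_j\to0$. Hence $J_k\to-1$ w.p.1. □

## 4 Function approximation and error bound

Theorem 2.1 tolerates errors that do not vanish. We apply it first to updates of fixed resolution, and then to the approximate algorithm of Yu and Bertsekas (2013a). Assumption 1.1 is in force throughout.

### 4.1 An implementation with fixed resolution

With a fixed aggregation of $R$, or a kernel of fixed width, condition (3.3) fails. The algorithm remains stable if the resolution is fine enough.

**Proposition 4.1** *Let Assumption 3.1 hold with (3.3) replaced by $h_k\le h$ for all large $k$, where $2\phi(h)<\lambda$. Then w.p.1 the iterates are uniformly bounded, and*

$$\limsup_k\|J_k-J^*\|\le2H\phi(h),\qquad\limsup_k\|Q_k-Q^*\|\le2(H+1)\phi(h).$$

*Proof* Combine Proposition 3.2 with Theorem 2.1, taking $\eta=2\phi(h)$. □

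### 4.2 Error bound

Let the model be finite. For a stationary randomized policy $\nu$, define

$$(F_{J,\nu}Q)(z)=g(z)+\sum_{j\in S}p(j\mid z)\sum_{v\in U(j)}\nu(v\mid j)\min\{J(j),Q(j,v)\}.$$

Consider iterates and deterministic policies $\mu_k$ that satisfy, for arbitrary $\nu_k$ and integers $n_k\ge1$,

$$\|Q_{k+1}-F^{n_k}_{J_k,\nu_k}Q_k\|\le\delta,\qquad\|J_{k+1}-MQ_{k+1}\|\le\epsilon,\qquad Q_k(i,\mu_k(i))\le(MQ_k)(i)+\epsilon.$$

Yu and Bertsekas (2013a, Proposition 4.1) bound the performance of this scheme, with errors in weighted norms, when all policies are proper. They pose the extension to general SSP models as a question for further research. The following bound is, like theirs, quadratic in a horizon parameter for small errors.

**Proposition 4.2** *If $\eta=\delta+\epsilon<\lambda$, then $\limsup_k\|Q_k-Q^*\|\le(H+1)\eta$. If moreover $\rho=2(H+1)\eta+\epsilon<\lambda$, then every policy $\mu$ that occurs infinitely often in $\{\mu_k\}$ is proper, and*

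$$\|J_\mu-J^*\|\le\frac{H\rho}{1-\rho/\lambda}.$$

*Proof* We have $\|F_{J,\nu}Q-F_{J',\nu}Q'\|\le\max\{\|J-J'\|,\|Q-Q'\|\}$. Hence, for $k\ge1$,

$$Q_{k+1}=F^{n_k}_{MQ_k,\nu_k}Q_k+E_k,\qquad\|E_k\|\le\eta.$$

One application of $F_{J,\nu}$ is an instance of (2.3)–(2.4) without delays. Its batch consists of the triples $(z,j,v)$ with $j\in S_o$ and $v\in U(j)$, state $0$ having one dummy control. The triple $(z,j,v)$ has successor $j$, control $v$, cost $g(z)$, and weight $p(j\mid z)\nu(v\mid j)$ at $z$ and $0$ elsewhere.

To pass from $(MQ_k,Q_k)$ to $(MQ_{k+1},Q_{k+1})$, perform $n_k$ such iterations, add $E_k(z)$ to the costs in the last one, and then reset $J$ to $MQ$. This run satisfies Assumption 2.1, with $e_1(V)\le\eta$ and $e_2(V)=0$ for all $V$. Theorem 2.1 gives the first claim.

It follows that $Q^*(i,\mu(i))\le J^*(i)+\rho$ for all $i$. Subtracting $(GV^-)(i,\mu(i))\ge V^-(i)+\lambda$, we get

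$$(PW)(i,\mu(i))\le W(i)-(\lambda-\rho).$$

Since $W\ge0$, the expected time to reach $0$ under $\mu$ is at most $\|W\|/(\lambda-\rho)$. As is standard (cf. Hansen 2011), the excess cost of $\mu$ is at most $\rho$ times this expected time; see (A.1) with $V=J^*$. □

## 5 Concluding remarks

We have shown that PI-like and classical Q-learning keep their totally asynchronous convergence guarantee in SSP problems on compact spaces. The model assumption cannot be relaxed if all implementations are to share one bounded uniform limit. The speed at which the resolution may be increased is governed by the series (3.5), which is sharp already for a single state with an interval of controls.

The results are asymptotic, as they must be with unrestricted delays. Noncompact state spaces, discontinuous transition laws, and heavy-tailed costs on infinite spaces are not covered.

## Appendix A: Optimality properties of the compact model

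We prove Proposition 2.1. The first lemma uses a standard device of nonlinear Perron–Frobenius theory (cf. Gaubert and Gunawardena 2004).

**Lemma A.1** *Let $V\in C(S)$. If $T^nV\le V-1$, there is $V^+\in C(S)$ with $TV^+\le V^+-1/n$. If $T^nV\ge V+1$, there is $V^-\in C(S)$ with $TV^-\ge V^-+1/n$.*

*Proof* Put $V^+=\min_{0\le m<n}(T^mV+m/n)$. By monotonicity and (2.1),

$$TV^+\le\min_{1\le m\le n}(T^mV+m/n)-1/n\le V^+-1/n.$$

For the second claim, use $V^-=\max_{0\le m<n}(T^mV-m/n)$. □

**Lemma A.2** *Under Assumption 1.1(i), there are $V^+\in C(S)$ and $\lambda>0$ with $TV^+\le V^+-\lambda$.*

*Proof* The functions $f_m=(MP)^m1$ are continuous and nonincreasing in $m$. By backward induction, $f_m(i)$ is a lower bound, under every policy, for the probability of remaining in $S$ for $m$ steps from $i$. So the increasing open sets $\{f_m<1\}$ cover $S$, and $\|f_n\|<1$ for some $n$. For a large constant $c$,

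$$T^nc\le n\|g\|+c\|f_n\|\le c-1.$$

Apply Lemma A.1. □

**Lemma A.3** *Under Assumption 1.1(ii), there are $V^-\in C(S)$ and $\lambda>0$ with $TV^-\ge V^-+\lambda$.*

*Proof* Suppose not. Regard $V\in C(S)$ as a function on $R$ through the state coordinate. The affine subspace $\{g+PV-V\mid V\in C(S)\}$ of $C(R)$ then misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\chi$ on $R$ with

$$\int g\,d\chi\le0,\qquad\int(PV-V)\,d\chi=0\quad\forall\,V\in C(S).$$

Disintegrate $\chi=\sigma(di)\,\nu(du\mid i)$. Let $P_\nu$ and $g_\nu$ be the transition kernel on $S$ and the one-stage cost of the stationary policy $\nu$. Then $\sigma P_\nu=\sigma$. In particular, $\nu$ never terminates from $\sigma$-almost every state.

We use Garsia's (1965) argument for the maximal ergodic lemma. Fix $n\ge1$ and put

$$f=g_\nu-1/n,\qquad\Phi=\max_{0\le m\le n}\sum_{t<m}P_\nu^tf\ \ge\ 0.$$

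Wherever $\Phi>0$, we have $\Phi\le f+P_\nu\Phi$. If this held $\sigma$-almost everywhere, integration would give $0\le\int f\,d\sigma\le-1/n$. So there is a state $i^{(n)}$ with $\Phi(i^{(n)})=0$ from which $\nu$ never terminates. Its expected $m$-stage cost is at most $m/n$ for every $m\le n$.

Let $\mathbf P_n$ be the law of the state-control sequence $(z_0,z_1,\dots)$ under $\nu$ from $i^{(n)}$. These laws live on the compact space $R^{\mathbb N}$. Along a subsequence, $i^{(n)}\to i$ and $\mathbf P_n$ converges weakly to some $\mathbf P_\infty$. For continuous $\psi$ and $V\in C(S)$, the identity

$$\mathrm E\big[\psi(z_0,\dots,z_t)\,V(i_{t+1})\big]=\mathrm E\big[\psi(z_0,\dots,z_t)\,(PV)(z_t)\big]$$

passes to the limit, because $PV$ is continuous. Hence, under $\mathbf P_\infty$, the conditional law of $i_{t+1}$ given the past is $p(\cdot\mid z_t)$.

Thus $\mathbf P_\infty$ is generated from $i$ by a policy, namely the one given by the conditional laws of the controls given the history. This policy never terminates. Since $g$ is continuous, all its expected finite-stage costs are at most $0$. This contradicts Assumption 1.1(ii). □

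*Proof of Proposition 2.1* Lemmas A.2 and A.3 show that (a) implies (b). Lemma A.1, applied to the constants $\pm(K+2)$, shows that (c) implies (b). We derive everything else from (b).

We first prove convergence, by an argument of Du (1990) for concave operators. By (2.1), we may add a nonnegative constant to $V^+$, so assume $V^+\ge V^-$. Then $V^+-\lambda\ge TV^+\ge TV^-\ge V^-+\lambda$. With $\epsilon=\lambda/\|V^+-V^-\|\in(0,1)$, we have

$$TV^-\ge(1-\epsilon)V^-+\epsilon V^+.$$

The sequence $T^mV^-$ increases, $T^mV^+$ decreases, and $T^mV^-\le T^mV^+$. Put $\theta_m=(1-\epsilon)^m$. We claim that

$$T^mV^-\ge(1-\theta_m)T^mV^++\theta_mV^-.$$

This is trivial for $m=0$. If it holds for $m$, then concavity and $V^+\ge T^{m+1}V^+$ give

$$T^{m+1}V^-\ge(1-\theta_m)T^{m+1}V^++\theta_m\big((1-\epsilon)V^-+\epsilon T^{m+1}V^+\big),$$

which is the claim for $m+1$. Hence $\|T^mV^+-T^mV^-\|\le\theta_m\|V^+-V^-\|$.

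Both sequences therefore converge uniformly to a continuous fixed point $\bar J$, and so does $T^mV$ whenever $V^-\le V\le V^+$. The same argument applies to $V^--c$ and $V^++c$ for any $c\ge0$. The limit is again $\bar J$, because $\bar J$ lies between these functions. So $T^mV\to\bar J$ uniformly for all $V\in C(S)$, which gives (c).

It remains to identify $\bar J$. Let $N$ be the time at which $0$ is reached. For any policy, initial state $i$ and $V\in C(S)$, telescoping gives

$$\mathrm E\sum_{t<k}g(z_t)=V(i)-\mathrm E\,V(i_k)+\mathrm E\sum_{t<\min\{k,N\}}\big((GV)(z_t)-V(i_t)\big).\tag{A.1}$$

With $V=V^-$, each summand on the right is at least $\lambda$. So $\mathrm EN=\infty$ implies $J_\pi(i)=+\infty$, and Assumption 1.1(ii) holds.

With $V=\bar J$, each summand is nonnegative. So $\mathrm EN<\infty$ implies $J_\pi(i)\ge\bar J(i)$.

Finally, there is a Borel policy $\mu$ attaining the minimum in $T\bar J$ at every state (Bertsekas and Shreve 1978, Proposition 7.33). Under $\mu$, the summands with $V=\bar J$ vanish. Its finite-stage costs are therefore bounded, which forces $\mathrm EN<\infty$, and then $J_\mu=\bar J$. Hence $\mu$ is proper and optimal, Assumption 1.1(i) holds, and $J^*=\bar J$. □
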